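# Sample complexity of super-additive identifiability conditions for AMP chain graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to order the known chain components of a linear Gaussian Andersson-Madigan-Perlman (AMP) chain graph model. Following Wang and Bhattacharyya, we assume that a fixed function of the noise covariances is non-decreasing along a topological order.

Consider two components of $k$ variables each, with mutual information at least $\gamma/2$ and noise condition number at most $\kappa$. For $\gamma\le k$, we show that every function requires $\Omega(\min\{k+k/\gamma^2,\ 1+k\kappa^2/\gamma^2\})$ samples. The determinant attains the first term and the trace attains the second. For fixed $k$, $\kappa=\infty$ and $\gamma\to0$, a positive super-additive function attains the optimal leading constant exactly when it respects the ordering given by the determinant.

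For the permanent we find a sharp threshold. For fixed $\kappa$ and $\gamma\le1/2$, the sample complexity is $\Theta(k/\gamma^2)$ if $\kappa<2$ and $\Theta(k^6/\gamma^2)$ if $2<\kappa<\infty$. Finally, for any number of equally sized components with equal function values, $\gamma\le1$ and $\kappa=\infty$, the determinant is optimal up to a constant factor.

## 1 Introduction

Graphical models describe how the variables of a system depend on each other, and causal discovery asks when the directions of these dependencies can be learned from observations. For linear Gaussian models this needs an additional assumption. A well-studied one is that all noise variances are equal (Peters and Bühlmann, 2014).

Chain graphs allow correlated noise within groups of variables, called *chain components*. In the AMP interpretation (Andersson et al., 2001), each component $\tau$ is generated as
$$X_\tau=M_\tau X_{\mathrm{Pa}(\tau)}+Z_\tau,\qquad Z_\tau\sim\mathcal N(0,\Sigma_\tau),$$
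where the $Z_\tau$ are independent and the parent relation between components is acyclic.

Wang and Bhattacharyya (2021) replaced the noise variance by a number $d(\Sigma_\tau)$, which we call the *score*. Their identifiability condition for known components is that the score is non-decreasing along some topological order. They allow any positive and super-additive $d$, and they single out the determinant, the trace and the permanent. Their analysis takes the distribution as known, so it does not compare these choices.

In this work, we ask how far the sample complexity can be reduced by choosing the score well. We mostly consider two components of $k$ variables each. The *strength* of their connection, twice their mutual information, is at least $\gamma$. The noise covariance has condition number at most $\kappa$. Our main contributions are:

(i) **No score improves on both the determinant and the trace.** For $\gamma\le k$, every score, super-additive or not, requires
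$$\Omega\Big(\min\Big\{k+\frac{k}{\gamma^2},\ 1+\frac{k\kappa^2}{\gamma^2}\Big\}\Big)$$
samples. The determinant and the trace attain the two terms (Theorem 3.1). For many components with equal scores, $\gamma\le1$ and $\kappa=\infty$, the determinant alone is optimal up to a constant factor (Theorem 3.4).

(ii) **Weak edges single out the determinant.** For $\kappa>1$ and $\gamma\to0$, no score has a better leading constant than the determinant, even if there is just one directed edge and its endpoints are known. For fixed $k$ and $\kappa=\infty$, a positive super-additive score that disagrees with the determinant's ordering is strictly worse (Theorem 3.2). For $\kappa=\infty$, no finite sample size suffices under the trace, or under any generalized matrix function that is not a multiple of the determinant (Proposition 3.3).

(iii) **The permanent has a threshold at condition number 2.** For fixed $\kappa$ and $\gamma\le1/2$, its sample complexity is $\Theta(k/\gamma^2)$ when $\kappa<2$ and $\Theta(k^6/\gamma^2)$ when $2<\kappa<\infty$ (Theorem 4.1).

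All lower bounds allow unlimited computation. The two-component bounds carry over to larger graphs by adding isolated components with identity covariance.

### 1.1 Technical Overview

**Arbitrary scores.** Two components with identical noise satisfy the condition for every score. We give this noise variance $\kappa$ on a random subspace of half the dimension, and we place the edges on the complement. With fewer than $ck$ samples, the large directions add a Wishart matrix to the Gram matrix of the samples. Reversing the edges only translates this matrix, and we bound the effect using the Fisher information of the Wishart location family.

**A single edge.** Start from the identity matrix. At step $j=1,\dots,k$, multiply the matrix by $e^{\gamma/k}$ and then divide its $j$th diagonal entry by $e^\gamma$. This walk returns to the identity, so no score can decrease at every step. A non-decreasing step gives an admissible model with one edge of strength $\gamma$. Reversing that edge changes each variance by a factor of only $e^{\gamma/k}$.

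**The permanent.** The cost of a score depends on the eigenvalues of its gradient. Large eigenvalues amplify sampling error, and small ones give directions in which an edge barely changes the score. Below condition number 2, the gradient of $\log\operatorname{per}$ is controlled by a strongly log-concave measure, and all its eigenvalues have constant order. Above 2, it can have one eigenvalue of order $k$ and another of order $k^{-2}$. A variance change of order $\gamma/k^3$ in one direction then offsets an edge of strength $\gamma$, and detecting that change takes $k^6/\gamma^2$ samples.

### 1.2 Related Work

For components consisting of one variable, ordering by conditional variances was analyzed by Chen et al. (2019) and Gao et al. (2020). Gao et al. (2022) proved minimax bounds for sparse equal-variance models. Daskalakis et al. (2025) removed condition number assumptions and proved an $\Omega(b^{-4}\log n)$ lower bound for $n$ variables and minimum edge weight $b$. This is the scalar counterpart of the logarithmic term in Theorem 3.4.

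For chain graphs, Peña (2018) studied equal error variances. Zhao et al. (2023) proved consistency under a sparse plus low-rank assumption on the precision matrix. We know of no earlier comparison of the sample complexities of different scores.

Cai et al. (2015) showed that the minimax squared error for estimating a $k\times k$ log-determinant from $N\gg k$ samples is asymptotically $2k/N$. Our determinant upper bounds adapt their analysis, and our elementary bound (3.1) parallels their two-point argument.

Barvinok (2021) wrote the permanent of a matrix with eigenvalues in $[1,2]$ as a log-concave integral, in order to approximate it efficiently. Lemma 4.2 builds on his representation. Approximating general positive semidefinite permanents is NP-hard (Meiburg, 2023); see Anari and Ebrahimnejad (2026) for the optimal exponential factor. Those results concern running time, whereas Theorem 4.1 concerns samples.

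## 2 Notations and Preliminaries

Throughout, $k\ge2$, and $c,C$ are positive constants that may change between lines. They are absolute in Section 3 and may depend on $\kappa$ in Section 4. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Phi$ for the standard normal distribution function.

**Probability.** The best test between two equally likely laws has error $(1-\mathrm{TV})/2$. We use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009), together with the following facts.

**Fact 2.1** (Muirhead, 1982; von Rosen, 1988; Davidson and Szarek, 2001). *Let $U$ be a $p\times m$ standard Gaussian matrix with $m\ge p$, and write $W=UU^T\sim\mathcal W_p(m)$.*

(a) *$\det W=\prod_{i=1}^pQ_i$ and $\operatorname{tr}W=\sum_iQ_i+Q'$, where $Q_i\sim\chi^2_{m-i+1}$ and all these variables are independent.*

(b) *$W$ has density proportional to $(\det W)^{(m-p-1)/2}e^{-\operatorname{tr}W/2}$, and $\mathbb E\|W\|_F^2=pm(m+p+1)$. If $m>p+3$, then*
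$$\mathbb EW^{-2}=\frac{m-1}{(m-p)(m-p-1)(m-p-3)}I.$$

(c) *With probability at least $1-2e^{-x^2/2}$, all singular values of $U$ are within $\sqrt p+x$ of $\sqrt m$.*

**Fact 2.2** (Boucheron et al., 2013; Brascamp and Lieb, 1976). *Let $f$ be real-valued and $\ell$-Lipschitz. Under the standard Gaussian law, $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2\ell^2/2}$. Under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq aI$, $a>0$, we have $\operatorname{Var}f\le\ell^2/a$.*

The cumulant generating function of $\log\chi^2_m$ has second derivative $\psi'(m/2+s)$ at $s$. Here the trigamma function satisfies $\psi'(x)\le1/(x-1)$ for $x>1$. Also, $\operatorname{Cov}(\log Q,Q)=2$ for $Q\sim\chi^2_m$.

**Chain Graphs.** A *score* is any real function on $k\times k$ positive definite matrices. We do not restrict the undirected edges within components. A two-component model with direction $X\to Y$ is
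$$X=Z_1,\qquad Y=MX+Z_2,\qquad Z_i\sim\mathcal N(0,R_i)\text{ independent}.$$
Put $B=\operatorname{Cov}(Y)$. The *strength* of the model is $\log\det B-\log\det R_2=2I(X;Y)$.

**Definition 2.3.** The model is *admissible* if $d(R_1)\le d(R_2)$, its strength is at least $\gamma$, and $R_1\oplus R_2$ has condition number at most $\kappa$. Admissible models with direction $Y\to X$ are obtained by exchanging $X$ and $Y$. Let $N_d=N_d(k,\gamma,\kappa,\delta)$ be the least number of independent samples from which some procedure finds the direction with error at most $\delta$ in every admissible model. Unless stated otherwise, $\delta=1/4$.

Let $\mathbb P$ be the law of $N$ samples from an admissible model with direction $X\to Y$, or a mixture of such laws. Let $\bar{\mathbb P}$ be its image under the exchange. Then
$$\mathrm{TV}(\mathbb P,\bar{\mathbb P})<1-2\delta\quad\Longrightarrow\quad N_d>N.\tag{2.1}$$

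For $x\in\mathbb R^k$, let $D(x)=\operatorname{diag}(e^{x_1},\dots,e^{x_k})$. Given an invertible matrix $L$ and vectors $h\in\mathbb R^k$ and $g\in\mathbb R_{\ge0}^k$, the *pair model* $(L,h,g)$ is $X=LU$, $Y=LV$. Here the pairs $(U_i,V_i)$ are independent centered Gaussians with variances $1$ and $e^{h_i}$ and correlation $\sqrt{1-e^{-g_i}}$.

**Lemma 2.4.** *Viewed with direction $X\to Y$, the pair model has $R_1=LL^T$, $R_2=LD(h-g)L^T$ and strength $\sum_ig_i$. Moreover,*
$$\log\frac{d\mathbb P}{d\bar{\mathbb P}}=\frac12\sum_{\text{samples}}\sum_ie^{g_i}(1-e^{-h_i})(V_i^2-U_i^2),\qquad \mathrm{KL}(\mathbb P\|\bar{\mathbb P})=N\sum_ie^{g_i}(\cosh h_i-1).$$

*Proof.* We have $\operatorname{Var}(V_i\mid U_i)=e^{h_i-g_i}$, which gives the first claims. The covariance matrix of $(U_i,V_i)$ has determinant $e^{h_i-g_i}$, and the exchange swaps its diagonal entries. Subtracting the two inverses gives the likelihood ratio. Taking expectations gives the divergence. ∎

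**Matrix Algebra.** A function on positive semidefinite matrices is *positive and super-additive* if $d(A)>0$ for $A\succ0$ and $d(A+A')\ge d(A)+d(A')$ for $A,A'\succeq0$. In particular, $A\prec A'$ implies $d(A)<d(A')$.

Examples are the *generalized matrix functions* $\sum_{\sigma\in\mathcal H}\chi(\sigma)\prod_iA_{i\sigma(i)}$, where $\chi$ is an irreducible character of a subgroup $\mathcal H\le S_k$. The permanent is the case $\mathcal H=S_k$, $\chi=1$.

For a circular complex Gaussian vector $z\sim\mathcal{CN}(0,A)$, Wick's formula gives $\operatorname{per}A=\mathbb E\prod_i|z_i|^2$. Integrating out an independent standard Gaussian summand gives
$$\operatorname{per}(I+S)=\mathbb E\prod_i(1+|y_i|^2),\qquad y\sim\mathcal{CN}(0,S).\tag{2.2}$$

## 3 Sample complexity with an arbitrary score

In this section, we determine the best rate that any score can achieve. We then study the leading constant and the case of many components.

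**Theorem 3.1.** *Let $0<\gamma\le k$ and $1\le\kappa\le\infty$. Then*
$$N_{\det}\le C\Big(k+\frac k{\gamma^2}\Big),\qquad N_{\operatorname{tr}}\le C\Big(1+\frac{k\kappa^2}{\gamma^2}\Big).$$
*For every score $d$, even if the models are restricted to have $R_1=R_2$,*
$$N_d\ge c\min\Big\{k+\frac k{\gamma^2},\ 1+\frac{k\kappa^2}{\gamma^2}\Big\}.$$

*Proof.* For the upper bounds, place first the component whose sample covariance has the smaller score. Suppose that $X\to Y$.

*Determinant.* The difference of the two sample log-determinants is
$$\log\det B-\log\det R_1+\xi_Y-\xi_X\ \ge\ \gamma+\xi_Y-\xi_X,$$
where each $\xi$ is the log-determinant of a $\mathcal W_k(N)$ matrix. By Fact 2.1(a), $\operatorname{Var}\xi\le2k/(N-k-1)$. The means cancel, so Chebyshev's inequality bounds the error by $8k/((N-k-1)\gamma^2)$.

*Trace.* Let $\mu$ be the smallest eigenvalue of $R_1\oplus R_2$, and let $H=B-R_2\succeq0$. Then
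$$\operatorname{tr}H\ge\mu\operatorname{tr}(R_2^{-1}H)\ge\mu\log\det(I+R_2^{-1}H)\ge\mu\gamma.$$
The variable $|Y|^2-|X|^2$ has mean at least $\operatorname{tr}H$. Its standard deviation is at most
$$\sqrt2(\|R_1\|_F+\|B\|_F)\le\sqrt2(2\sqrt k\kappa\mu+\operatorname{tr}H).$$
The error is therefore at most $2(1+2\sqrt k\kappa/\gamma)^2/N$.

*Lower bound.* Clearly $N_d\ge1$. The pair model with $L=I$ and $h=g=(\gamma/k)\mathbf 1$ has $R_1=R_2=I$, so it is admissible for every score. Lemma 2.4 and (2.1) give
$$\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le2N\gamma^2/k,\qquad N_d\ge k/(4\gamma^2).\tag{3.1}$$
It remains to show that $N_d\ge c\min\{k,k\kappa^2/\gamma^2\}$. We may assume $k\ge24$. Since $N_d$ is non-decreasing in $\kappa$, we may also assume $\kappa<\infty$.

Put $m=\lfloor k/2\rfloor$, $s=k-m$ and $\beta=\gamma/s\le2$. Take
$$L=O\operatorname{diag}(\sqrt\kappa I_m,I_s),$$
where $O$ is a uniformly random orthogonal matrix. Let $h=g$ equal $0$ on the first $m$ coordinates and $\beta$ on the others. For every $O$, this pair model has $R_1=R_2$ and is admissible. Let $\mathbb P$ be the mixture over $O$.

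Suppose that $p=2N\le m/4$. Arrange the samples of $X$, followed by those of $Y$, as the columns of a $k\times p$ matrix. Under both $\mathbb P$ and $\bar{\mathbb P}$, its law is invariant under left multiplication by orthogonal matrices. Its $p\times p$ Gram matrix is therefore sufficient. The two laws of the Gram matrix are those of
$$\kappa W+S_\pm W'S_\pm,\qquad S_\pm=K_\pm^{1/2}\otimes I_N,$$
where $W\sim\mathcal W_p(m)$ and $W'\sim\mathcal W_p(s)$ are independent, and
$$K_+=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix},\qquad K_-=\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix},\qquad b^2=e^\beta-1\le\frac{7\gamma}k.$$
As $\det K_\pm=1$, we have $K_\pm^{1/2}=(K_\pm+I)/\sqrt{4+b^2}$. Hence $\|S_+-S_-\|\le b^2/2$ and $\|S_\pm\|\le3$. The matrix $\Delta=S_+W'S_+-S_-W'S_-$ thus satisfies $\|\Delta\|_F\le3b^2\|W'\|_F$.

Condition on $W'$. Let $f$ be the density of $W$, extended by zero to all symmetric matrices. Since $m-p\ge9$, it is twice continuously differentiable with integrable derivatives, so $\int\partial_\Delta^2f=0$. Fact 2.1(b) now gives
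$$\begin{aligned}\mathbb E(\partial_\Delta\log f)^2=-\mathbb E\,\partial^2_\Delta\log f&=\frac{m-p-1}2\,\mathbb E\operatorname{tr}(W^{-1}\Delta W^{-1}\Delta)\\&\le\frac{m-p-1}2\operatorname{tr}(\Delta^2\,\mathbb EW^{-2})\le\frac{4\|\Delta\|_F^2}{3m}.\end{aligned}$$
Integrating along the translation and applying Cauchy–Schwarz,
$$\mathrm{TV}(W+\Delta/\kappa,\ W)\le\frac1{2\kappa}\int|\partial_\Delta f|\le\frac{\|\Delta\|_F}{\kappa\sqrt{3m}}.$$
Now average over $W'$, using $\mathbb E\|W'\|_F\le Ck\sqrt N$. We obtain
$$\mathrm{TV}(\mathbb P,\bar{\mathbb P})\le\frac{C\gamma}{\kappa}\sqrt{\frac Nk}.$$
By (2.1), $N_d\ge\min\{m/8,\ ck\kappa^2/\gamma^2\}$. ∎

These hard models spread their strength over many directions. The next theorem shows that the cost $k/\gamma^2$ persists for a single edge, and it identifies the constant. Say that $d$ *respects the determinant* if $\det A<\det A'$ implies $d(A)<d(A')$ for all $A,A'\succ0$.

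**Theorem 3.2.** *Fix $\delta\in(0,1/2)$ and $\kappa\in(1,\infty]$. Put $z=\Phi^{-1}(1-\delta)$ and let $\gamma\to0$.*

(i) *Uniformly in $k$ and in the score $d$,*
$$N_d\ge(1-o(1))\frac{4z^2k}{\gamma^2},\qquad N_{\det}=(1+o(1))\frac{4z^2k}{\gamma^2}.$$
*The lower bound holds even if the procedure is told that there is one directed edge, and which two variables it joins.*

(ii) *Let $\kappa=\infty$, and fix $k$ and a positive super-additive $d$. If $d$ respects the determinant, then $N_d/N_{\det}\to1$. Otherwise $\liminf N_d/N_{\det}>1$.*

*Proof.* Suppose that a pair model $(L,h_0\mathbf1,\gamma e_j)$ with $0<h_0\le\gamma/k$ is admissible. By Lemma 2.4, the optimal test between $\mathbb P$ and $\bar{\mathbb P}$ uses the sign of a sum of $Nk$ independent terms $e^{g_i}(V_i^2-U_i^2)$. Under $\mathbb P$, each term has mean $h_0(1+O(\gamma))$, variance $4+O(\gamma)$ and a bounded third absolute moment. By the Berry–Esseen theorem, the error of this test is
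$$\Phi\big(-(1+O(\gamma))h_0\sqrt{Nk}/2\big)+O((Nk)^{-1/2}).$$
Consequently,
$$N_d\ge(1-o(1))\frac{4z^2}{kh_0^2}.\tag{3.2}$$

*Lower bound in (i).* For $0\le j\le k$, put
$$A_j=D\Big(\frac{j\gamma}k\mathbf1-\gamma(e_1+\dots+e_j)\Big).$$
Since $A_0=A_k=I$, some $j$ satisfies $d(A_{j-1})\le d(A_j)$. The pair model $(A_{j-1}^{1/2},(\gamma/k)\mathbf1,\gamma e_j)$ has $R_1=A_{j-1}$ and $R_2=A_j$. Its only directed edge is $X_j\to Y_j$. Its noise condition number is at most $e^{2\gamma}$, so it is admissible for small $\gamma$. Apply (3.2).

*Upper bound in (i).* Use the determinant test from Theorem 3.1 with $N$ of order $k/\gamma^2$, so that $k/N\to0$. For $W\sim\mathcal W_k(N)$, Fact 2.1(a) gives $\operatorname{Cov}(\log\det W,\operatorname{tr}W)=2k$. Hence
$$\operatorname{Var}\Big(\log\det W-\frac{\operatorname{tr}W}N\Big)\le\frac{2k}{N-k-1}-\frac{2k}N=o(\gamma^2).$$
Whiten $X$ and $Y$ and pass to canonical coordinates $U,V$, with correlations $\rho_i$. Up to a centered term of variance $o(\gamma^2)$, the difference $\xi_Y-\xi_X$ is the sample average of
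$$|V|^2-|U|^2=\sum_i(V_i-U_i)(V_i+U_i)=2\sum_i\sqrt{1-\rho_i^2}\,\zeta_i\zeta_i',$$
where the $\zeta_i,\zeta_i'$ are independent standard Gaussians. This variable has mean zero, variance at most $4k$ and kurtosis at most 9. Berry–Esseen bounds the error by $\Phi(-\gamma\sqrt{N/k}/2)+o(1)$, as required.

*Part (ii).* If $d$ respects the determinant, every model admissible for $d$ is admissible for $\det$. Thus $N_d\le N_{\det}$, and (i) applies.

Otherwise, there are $A,A'\succ0$ with $\det A'<\det A$ and $d(A)\le d(A')$. Write $A=LL^T$ and $A'=LD(y)L^T$, so that $\sum_iy_i<0$. Fix $T>\max\{0,y_1,\dots,y_k\}$ and set
$$m_i=\Big\lceil\frac{T-y_i}\gamma\Big\rceil-1,\qquad h_0=\frac T{\sum_im_i}.$$
Starting at $x=0$, take $m_i$ steps of the form $x\mapsto x+h_0\mathbf1-\gamma e_i$ for each $i$. The endpoint has $x_i=T-m_i\gamma>y_i$, so there $d(LD(x)L^T)>d(A')\ge d(A)$. Some step therefore increases the score. If it starts at $x$, the pair model $(LD(x/2),h_0\mathbf1,\gamma e_i)$ is admissible. Finally,
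$$\frac{\gamma}{kh_0}\longrightarrow1-\frac{\sum_iy_i}{kT}>1,$$
so (3.2) and (i) finish the proof. ∎

For the other examples of Wang and Bhattacharyya, the loss is much larger than a constant factor.

**Proposition 3.3.** *Let $\kappa=\infty$, $\gamma>0$ and $\delta<1/2$. Suppose that $d$ is continuous on the positive semidefinite cone, homogeneous of degree $r>0$, and positive at some singular matrix. Then $N_d=\infty$.*

*This applies to the trace, to any diagonal entry, and to every generalized matrix function that is not a multiple of the determinant on real symmetric matrices.*

*Proof.* Let $S=O\operatorname{diag}(s)O^T$ have $d(S)>0$, with $O$ orthogonal and $s_k=0$. Take the pair model with $L=O\operatorname{diag}(s+\eta\mathbf1)^{1/2}$, $h=\varepsilon\mathbf1$ and $g=\gamma e_k$. As $\eta\to0$, we have $d(R_1)\to d(S)$ and $d(R_2)\to e^{r\varepsilon}d(S)$. So for every $\varepsilon>0$, the model is admissible for small $\eta$. Its divergence in Lemma 2.4 does not depend on $\eta$ and tends to zero with $\varepsilon$. By (2.1), $N_d=\infty$.

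Now suppose that a generalized matrix function vanishes on all singular positive semidefinite matrices. For each orthogonal $O$, the degree-$k$ polynomial $d(O\operatorname{diag}(s)O^T)$ is divisible by every $s_i$. It therefore equals $d(I)\prod_is_i$, which means $d=d(I)\det$. ∎

For a diagonal entry, even identifiability fails. With $d(A)=A_{11}$, the pair model $(I,0,\gamma e_2)$ has equal scores and $\mathbb P=\bar{\mathbb P}$. Theorem 3.1 of Wang and Bhattacharyya (2021) thus needs a further hypothesis. Its proof treats a positive semidefinite increment as positive definite. That step is valid for scores that strictly increase under every nonzero positive semidefinite increment, as the determinant, trace and permanent do.

We now turn to $t$ components of size $k$. A union $P$ of components is *ancestral* if it contains the parents of all its members. Write $\Sigma_{\tau|P}=\operatorname{Cov}(X_\tau\mid X_P)$. A model has *strength at least $\gamma$* if
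$$\log\det\Sigma_{\tau|P}-\log\det\Sigma_\tau\ge\gamma$$
whenever $P$ is ancestral and does not contain $\mathrm{Pa}(\tau)$.

**Theorem 3.4.** *Let $t\ge2$, $0<\gamma\le1$ and $0<\delta\le1/4$. Consider the models of strength at least $\gamma$ in which all $d(\Sigma_\tau)$ are equal, with no bound on the condition number. For every $d$, finding a topological order with error at most $\delta$ requires*
$$\Omega\Big(tk+\frac{k\log(t/\delta)}{\gamma^2}\Big)$$
*samples. For $d=\det$, this many suffice up to a constant factor.*

*Proof.* For the upper bound, we remove layers as in Gao et al. (2020). Start with $P=\emptyset$. Regress every remaining $X_\tau$ on $X_P$ and compute the log-determinant of the residual Gram matrix. Append all components whose value is within $\gamma/2$ of the smallest, and repeat.

For fixed $P$, this value is $\log\det\Sigma_{\tau|P}+\xi$, where $\xi$ is the log-determinant of a $\mathcal W_k(\nu)$ matrix and $\nu=N-|P|$. If $\nu\ge\max\{2k,16\}$, the trigamma bound gives $\log\mathbb Ee^{s(\xi-\mathbb E\xi)}\le8ks^2/\nu$ for $|s|\le\nu/8$. Hence
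$$\Pr(|\xi-\mathbb E\xi|\ge\gamma/4)\le2e^{-\nu\gamma^2/(512k)}.$$
If all deviations in a round are below $\gamma/4$, the round appends exactly the components whose parents lie in $P$. Correct rounds thus follow a deterministic sequence of sets. A union bound over the at most $t^2$ statistics along this sequence proves the upper bound.

For the lower bound, take $\lfloor t/2\rfloor$ independent copies of the model in (3.1), each with an independent uniform direction. Add an isolated standard Gaussian component if $t$ is odd. The posterior factorizes over the copies, so any procedure succeeds with probability at most $(1-\frac14e^{-2N\gamma^2/k})^{\lfloor t/2\rfloor}$. This forces
$$N\ge\frac k{2\gamma^2}\log\frac{\lfloor t/2\rfloor}{8\delta}.$$
Together with (3.1), it gives the second term.

It remains to show $N>(t-2)k$. Let $X_0$ consist of $t-2$ independent standard Gaussian components. Take $(X,Y)$ from the model in (3.1), in either direction, and add $s\Gamma X_0$ to it, where $\Gamma$ is a standard Gaussian matrix. All noise covariances remain $I$. Each $k\times k$ block of $\Gamma$ is almost surely invertible, so the strength is at least $\gamma$ with probability tending to one as $s\to\infty$.

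Suppose that $N\le(t-2)k$, and condition on the samples of $X_0$, which are almost surely linearly independent. The $2k\times N$ matrix of values of $\Gamma X_0$ then has a density. After division by $s$, the remaining data are this matrix plus an independent term that tends to zero. Translation is continuous in $L^1$, so the total variation between the two directions tends to zero. ∎

## 4 Sample complexity with the permanent

In this section, we fix a finite condition number bound $\kappa\ne2$. Choose $\varepsilon\in(0,1/2)$ and put $q=(1+\varepsilon)/(1-\varepsilon)$ and $\kappa'=q^3\kappa$. If $\kappa<2$, take $\varepsilon$ small enough that $\kappa'<2$. Define
$$\Lambda=\begin{cases}1/(2-\kappa')&\text{if }\kappa<2,\\ k&\text{if }\kappa>2.\end{cases}$$

> **Algorithm 1.** Ordering two components by their permanents, from $N=2m$ samples.
>
> 1. Form $x_j=(X^{(2j-1)}+\mathrm iX^{(2j)})/\sqrt2$ and $\hat A_X=\frac1m\sum_{j=1}^mx_jx_j^*$. Form $\hat A_Y$ in the same way.
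> 2. If exactly one of $\hat A_X,\hat A_Y$ has condition number above $q\kappa$, place that component second.
> 3. Otherwise, place second the component whose matrix has the larger permanent.

Pairing the samples into complex vectors gives both sample permanents the same multiplicative bias.

**Theorem 4.1.** *For all $k\ge2$ and $0<\gamma\le1/2$, with constants depending only on $\kappa$,*
$$N_{\operatorname{per}}=\begin{cases}\Theta(k/\gamma^2)&\text{if }1\le\kappa<2,\\ \Theta(k^6/\gamma^2)&\text{if }2<\kappa<\infty.\end{cases}$$
*Algorithm 1 attains the upper bounds. The lower bounds hold even if $\operatorname{per}R_1=\operatorname{per}R_2$.*

The proof uses three lemmas. For Hermitian $A\succ0$, let $G(A)$ be the Hermitian gradient of $\log\operatorname{per}$, so that the derivative in direction $H$ is $\operatorname{tr}(G(A)H)$. Note that $G(aA)=G(A)/a$ for $a>0$.

**Lemma 4.2.** *If $I\preceq A\preceq\kappa'I$, then*
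$$(\kappa')^{-4}\Lambda^{-2}I\preceq G(A)\preceq\Lambda I,\qquad\|G(A)\|_F^2\le k\Lambda.$$

*Proof.* Write $G=G(A)$ and $A=I+TT^*$, with $\|T\|^2\le\kappa'-1$. Let $F(y)=\prod_i(1+|y_i|^2)$. Let $\mu$ be the law on $\mathbb C^k$ with density proportional to $e^{-|w|^2}F(Tw)$, and put $y=Tw$.

By (2.2), adding $suu^*$ to $A$ replaces $y$ by $y+\sqrt s\zeta u$, where $\zeta$ is an independent standard complex Gaussian. Differentiate at $s=0$, writing $\partial_u=\sum_iu_i\,\partial/\partial y_i$. Since $\partial_u\bar\partial_uF=F\cdot(\partial_u\bar\partial_u\log F+|\partial_u\log F|^2)$, we get
$$u^*Gu=\mathbb E_\mu\sum_i\frac{|u_i|^2}{(1+|y_i|^2)^2}+\mathbb E_\mu\Big|\sum_i\frac{\bar u_iy_i}{1+|y_i|^2}\Big|^2.\tag{4.1}$$
In particular, $G\succeq0$. Homogeneity gives $\operatorname{tr}(GA)=k$, so $\|G\|\le\operatorname{tr}G\le k$.

Suppose that $\kappa'<2$. Up to a constant, the negative log-density of $\mu$ is
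$$\big(|w|^2-|Tw|^2\big)+\sum_i\big(|y_i|^2-\log(1+|y_i|^2)\big).$$
The sum is convex, and the first term has real Hessian at least $2(2-\kappa')I$. The map $y\mapsto y/(1+|y|^2)$ is 1-Lipschitz on $\mathbb C$. For a unit vector $u$, the last sum in (4.1) is therefore $\|T\|$-Lipschitz in $w$. It is odd and $\mu$ is even, so it has mean zero. Applying Fact 2.2 to its real and imaginary parts gives
$$u^*Gu\le1+\frac{\kappa'-1}{2-\kappa'}=\frac1{2-\kappa'}.$$
Thus $\|G\|\le\Lambda$ in both cases, and $\|G\|_F^2\le\|G\|\operatorname{tr}G\le k\Lambda$.

For the lower bound, note that multiplying row and column $i$ by $a$ multiplies the permanent by $a^2$. Differentiating at $a=1$ gives $\operatorname{Re}(AG)_{ii}=1$. By Cauchy–Schwarz,
$$1\le(AGA)_{ii}\,G_{ii}\le(\kappa')^2\Lambda G_{ii}.$$
Taking $u=e_i$ in (4.1) shows that $G_{ii}=\mathbb E_\mu(1+|y_i|^2)^{-1}$. Hence
$$\mathbb E_\mu(1+|y_i|^2)^{-2}\ge G_{ii}^2\ge(\kappa')^{-4}\Lambda^{-2}.$$
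The first term of (4.1) now gives the claim. ∎

After rescaling, (4.1) applies to every $A\succ0$. So the permanent is monotone in the positive semidefinite order.

**Lemma 4.3.** *Form $\hat A$ as in Algorithm 1 from $2m$ samples of $\mathcal N(0,A)$, where $m\ge Ck\Lambda$. Put $b_m=\prod_{j=0}^{k-1}(1+j/m)$. With probability at least $0.9$, both of the following hold:*

(a) *$(1-\varepsilon)A\preceq\hat A\preceq(1+\varepsilon)A$.*

(b) *If $A$ has condition number at most $q^2\kappa$, then $\big|\log\operatorname{per}\hat A-\log(b_m\operatorname{per}A)\big|\le C\sqrt{k\Lambda/m}$.*

*Proof.* Write $\hat A=A^{1/2}\Xi\Xi^*A^{1/2}/m$, where $\Xi$ is a $k\times m$ standard complex Gaussian matrix. Let $\mathcal E$ be the event in (a). We have $\Xi\Xi^*=QWQ^*$ with $W\sim\mathcal W_{2k}(m)$ and $Q=(I,\mathrm iI)/\sqrt2$. Since $QQ^*=I$, Fact 2.1(c) gives
$$\Pr(\mathcal E^c)\le e^{-cm},\qquad\mathbb E(\|\Xi\|^2/m)^{2k}\le C^k.\tag{4.2}$$

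For (b), rescale so that the smallest eigenvalue of $A$ is 1. Wick's formula gives the standard complex Wishart identity (see Graczyk et al., 2003)
$$\mathbb E\operatorname{per}\hat A=m^{-k}\sum_{\sigma,\pi\in S_k}m^{\operatorname{cyc}(\pi)}\prod_iA_{i,\sigma\pi(i)}=b_m\operatorname{per}A,$$
where $\operatorname{cyc}$ counts cycles. Thus $f(\Xi)=\log\operatorname{per}\hat A-\log(b_m\operatorname{per}A)$ satisfies $\mathbb Ee^f=1$. Monotonicity and homogeneity give $e^f\le(\|\Xi\|^2/m)^k$. By (4.2), Cauchy–Schwarz and $m\ge Ck$,
$$1-e^{-cm}\le\mathbb E[e^f\mathbf1_{\mathcal E}]\le1.\tag{4.3}$$

Take $\Xi,\Xi'\in\mathcal E$, with corresponding matrices $\hat A,\hat A'$. Every matrix on the segment between these has smallest eigenvalue at least $1/2$ and condition number at most $\kappa'$. By Lemma 4.2, $\|G\|_F\le2\sqrt{k\Lambda}$ on the segment. Also, $\|\hat A-\hat A'\|_F\le C\|\Xi-\Xi'\|_F/\sqrt m$. So $f$ is $\ell$-Lipschitz on $\mathcal E$, where $\ell=C\sqrt{k\Lambda/m}\le1$.

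Extend $f|_{\mathcal E}$ to an $\ell$-Lipschitz function $\tilde f$ on all matrices. By Fact 2.2, Jensen's inequality and Cauchy–Schwarz,
$$1-Ce^{-cm}\le\mathbb E\big[e^{\tilde f-\mathbb E\tilde f}\mathbf1_{\mathcal E}\big]\le e^{\ell^2/2}.$$
Comparing with (4.3) gives $|\mathbb E\tilde f|\le C(\ell^2+e^{-cm})\le C\ell$. By Fact 2.2 again, $|\tilde f|\le C\ell$ with probability at least $0.95$. Intersecting this event with $\mathcal E$ proves the lemma. ∎

The last lemma constructs a matrix at which both eigenvalue bounds of Lemma 4.2 are attained, up to constants, with $\Lambda=k$.

**Lemma 4.4.** *Fix $\theta>1$ and $a>0$. Let $m=k-1$, and put*
$$v=\big(a,\sqrt{\theta/m},\dots,\sqrt{\theta/m}\big)^T\in\mathbb R^k,\qquad A=I+vv^T.$$
*There is $\eta=O(1/k)$ such that $u=e_1-\eta v$ has the following property. For each $s\in(0,1]$, some $0\le\alpha\le Cs/k^3$ satisfies*
$$\operatorname{per}(A+suu^T)=\operatorname{per}(A+\alpha vv^T).$$
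*The constants depend only on $\theta$ and $a$.*

*Proof.* For $0\le j\le m$, let $w_j=\frac{m!}{(m-j)!}(\theta/m)^j$ and $Z=\sum_jw_j$. Let $J$ equal $j$ with probability $w_j/Z$. Then $m-J$ is a Poisson variable of mean $m/\theta$, conditioned to be at most $m$. This conditioning lowers the mean, and by Markov's inequality its probability is at least $1-1/\theta$. Therefore
$$\mathbb EJ\ge m(1-1/\theta),\qquad\operatorname{Var}J\le m/(\theta-1).\tag{4.4}$$
Set $\eta=1/(a\,\mathbb E[J+1])=O(1/m)$.

Apply (2.2) to $A+suu^T$. With independent standard complex Gaussians $\omega,\zeta$, we can write
$$y=\omega v+\sqrt s\zeta u=\omega'v+\sqrt s\zeta e_1,\qquad\omega'=\omega-\eta\sqrt s\zeta.$$
The variance of $\omega'$ is $\sigma^2=1+s\eta^2$. Given $\omega'$, the variable $\sqrt s\zeta$ has mean $-s\eta\omega'/\sigma^2$ and variance $s/\sigma^2$. Expand $(1+\theta|\omega'|^2/m)^m$ and use $\mathbb E|\omega'|^{2j}=j!\sigma^{2j}$. This gives
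$$\frac{\operatorname{per}(A+suu^T)}Z=\mathbb E\Big[\sigma^{2J}\Big(1+\frac s{\sigma^2}+\Big(a\sigma-\frac{s\eta}\sigma\Big)^2(J+1)\Big)\Big].$$
Uniformly over $J\le m$ and $s\le1$, the two factors inside the expectation are
$$1+s\eta^2J+O(s/m^2)\qquad\text{and}\qquad1+a^2(J+1)+s\big(1-2a\eta(J+1)\big)+O(s/m).$$
Their product is
$$1+a^2(J+1)+s\big(1-a\eta(J+1)\big)^2+O(s/m).$$
By the choice of $\eta$ and (4.4), the square has expectation $\operatorname{Var}J/(\mathbb E[J+1])^2=O(1/m)$. Together with monotonicity, this shows
$$0\le\frac{\operatorname{per}(A+suu^T)-\operatorname{per}A}Z\le\frac{Cs}m.$$
The same expansion applied to $A+\alpha vv^T$ gives
$$\frac{\operatorname{per}(A+\alpha vv^T)}Z=\mathbb E\big[(1+\alpha)^J\big(1+a^2(1+\alpha)(J+1)\big)\big]\ge\frac{\operatorname{per}A}Z+\alpha a^2(\mathbb EJ)^2.$$
Since $(\mathbb EJ)^2\ge cm^2$, the intermediate value theorem provides $\alpha$. ∎

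*Proof of Theorem 4.1.* We begin with the upper bounds. Suppose that $X\to Y$, and take $m\ge Ck\Lambda^5/\gamma^2$. With probability at least $0.8$, the conclusions of Lemma 4.3 hold for both components. On this event, $\hat A_X$ has condition number at most $q\kappa$. So step 2 is correct if it makes a decision.

If it makes none, then $B$ has condition number at most $q^2\kappa$. The same bound then holds for $A_s=R_2+sH$, where $H=B-R_2\succeq0$ and $0\le s\le1$. After rescaling, Lemma 4.2 gives $G(A_s)\succeq c\Lambda^{-2}A_s^{-1}$. Therefore
$$\log\frac{\operatorname{per}B}{\operatorname{per}R_1}\ge\log\frac{\operatorname{per}B}{\operatorname{per}R_2}\ge\frac c{\Lambda^2}\int_0^1\operatorname{tr}(A_s^{-1}H)\,ds=\frac c{\Lambda^2}\log\frac{\det B}{\det R_2}\ge\frac{c\gamma}{\Lambda^2}.$$
This exceeds the combined estimation error $2C\sqrt{k\Lambda/m}$, so step 3 is correct. Substituting the two values of $\Lambda$ gives both upper bounds.

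The lower bound $k/(4\gamma^2)$ is (3.1). It settles the case $\kappa<2$, and also the case $\kappa>2$ when $k$ is bounded in terms of $\kappa$.

Now let $\kappa>2$, fix $\theta\in(1,\kappa-1)$, and apply Lemma 4.4 with $s=2\gamma$. Set
$$R_1=A+suu^T,\qquad R_2=A+\alpha vv^T,\qquad M=\lambda uu^TR_1^{-1},$$
where $\lambda^2u^TR_1^{-1}u=s$. Then $MR_1M^T=suu^T$, and the two noise permanents are equal.

Both noise matrices dominate $I$. As first $k\to\infty$ and then $a\to0$, we have $|u|\to1$, $|v|^2\to\theta$, $\langle u,v\rangle\to0$ and $\alpha\to0$. Since $s\le1<\theta$, both largest eigenvalues tend to $1+\theta<\kappa$, uniformly in $s$. We can therefore fix $a\le1/3$ so that the condition number is at most $\kappa$ for all large $k$.

The matrix $R_2$ acts as the identity on $v^\perp$, and $u$ has the same projection on $v^\perp$ as $e_1$. Thus $u^TR_2^{-1}u\ge1-a^2/(a^2+\theta)\ge0.9$. The strength is
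$$\log(1+su^TR_2^{-1}u)\ge\log(1+1.8\gamma)\ge\gamma,$$
so the model is admissible.

Let $\mathbb P_0$ be the law of $N$ samples when $R_2$ is replaced by $A$. Under $\mathbb P_0$, both components have covariance $R_1$, and their cross-covariance $\lambda uu^T$ is symmetric. So $\mathbb P_0$ is invariant under the exchange. With $x=\alpha v^TA^{-1}v\le\alpha$,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac N2\big(x-\log(1+x)\big)\le\frac{N\alpha^2}4.$$
Hence
$$\mathrm{TV}(\mathbb P,\bar{\mathbb P})\le2\,\mathrm{TV}(\mathbb P,\mathbb P_0)\le\alpha\sqrt{N/2}\le C\gamma\sqrt N/k^3.$$
By (2.1), $N_{\operatorname{per}}\ge ck^6/\gamma^2$. ∎

## 5 Conclusion

For two equally sized components of a linear Gaussian AMP model and $\gamma\le k$, the better of the determinant and the trace is optimal among all scores, up to a constant factor. For $\gamma\le1/2$, the permanent matches this rate at any fixed condition number below 2. At any fixed condition number above 2, it needs a factor of order $k^5$ more samples.

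We have not determined the rate for the permanent at $\kappa=2$ or for strong edges. The best score for many components with a bounded condition number also remains open.

## References

- N. Anari and F. Ebrahimnejad (2026). Optimal $e^{(\gamma+o(1))n}$-approximation of the permanent of positive semidefinite matrices. arXiv:2605.21946.
- S. Andersson, D. Madigan and M. Perlman (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* 28.
- A. Barvinok (2021). A remark on approximating permanents of positive definite matrices. *Linear Algebra Appl.* 608.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- H. Brascamp and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- T. Cai, T. Liang and H. Zhou (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137.
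- W. Chen, M. Drton and Y. S. Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- C. Daskalakis, V. Kandiros and R. Yao (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- M. Gao, Y. Ding and B. Aragam (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.
- M. Gao, W. M. Tai and B. Aragam (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.
- P. Graczyk, G. Letac and H. Massam (2003). The complex Wishart distribution and the symmetric group. *Ann. Statist.* 31.
- A. Meiburg (2023). Inapproximability of positive semidefinite permanents and quantum state tomography. *Algorithmica* 85.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
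- J. M. Peña (2018). Identifiability of Gaussian structural equation models with dependent errors having equal variances. arXiv:1806.08156.
- J. Peters and P. Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- D. von Rosen (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
- Y. Wang and A. Bhattacharyya (2021). Identifiability of AMP chain graph models. arXiv:2106.09350.
- R. Zhao, H. Zhang and J. Wang (2023). Identifiability and consistent estimation for Gaussian chain graph models. arXiv:2303.01031.
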